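\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\FOL}{FO\lambda^{\Delta\mathbb{N}}}
\newcommand{\con}[1]{\textsl{#1}}
\newcommand{\app}{\con{app}}
\newcommand{\abs}{\con{abs}}
\newcommand{\nat}{\con{nat}}
\newcommand{\seq}{\con{seq}}
\newcommand{\prog}{\con{prog}}
\newcommand{\term}{\con{term}}
\newcommand{\redex}{\con{redex}}
\newcommand{\step}{\con{step}}
\newcommand{\steps}{\con{steps}}
\newcommand{\typeof}{\con{typeof}}
\newcommand{\nm}{\con{nm}}
\newcommand{\den}{\con{den}}
\newcommand{\fst}{\con{fst}}
\newcommand{\rst}{\con{rst}}
\newcommand{\nil}{\con{nil}}
\newcommand{\zz}{\con{z}}
\newcommand{\suc}{\con{s}}
\newcommand{\defL}{\con{def}\mathcal{L}}
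\newcommand{\defR}{\con{def}\mathcal{R}}
\newcommand{\natL}{\con{nat}\mathcal{L}}
\newcommand{\K}{\mathcal{K}_T}
\newcommand{\Mod}{\mathfrak{M}_T}
\newcommand{\with}{\mathbin{\&}}
\newcommand{\sem}[1]{[\![#1]\!]}

\title{The Church--Rosser Theorem for Higher-Order Abstract Syntax\\
Is Underivable in $\FOL$ with Pattern Unification}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
McDowell and Miller proposed the meta-logic $\FOL$ as a way to keep
higher-order abstract syntax and still reason about it by induction. Case
analysis in this logic is performed by unification, which they restrict in
practice to higher-order patterns. We prove that under this restriction the
Church--Rosser theorem for the usual encoding of the untyped
$\lambda$-calculus has no finite derivation. The same holds for local
confluence, for the normalization of simply typed terms, and even for the
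statement that a term containing a redex has a reduct. The result covers a
larger class of unifiers, which we call strict, and both the explicit sequent
and the explicit eigenvariable encodings of the specification logic. It allows
auxiliary definitions, classical logic, and all true sentences of arithmetic.
The countermodels consist of the $\lambda$-terms that can be built from
combinators of bounded type. We then show that a single non-strict inference
removes the obstacle to confluence. For the explicit sequent encoding, with a
constructor for names added, one use of the most general unifier of
$F\,a=G\,b$ suffices to derive every first-order sentence about
$\beta$-reduction of closed terms that Heyting arithmetic proves for de Bruijn
terms. The Church--Rosser theorem is among them.
\end{abstract}

\section*{INTRODUCTION}

In higher-order abstract syntax, the binders of an object language are
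represented by $\lambda$-abstractions of a meta-language. Renaming and
substitution then come for free, but induction becomes hard to formulate.
McDowell and Miller \cite{MM02} asked whether one must choose between this
representation and the ability to prove theorems about it. Their answer has two
levels. The object system is written in a small specification logic, and
provability in that logic is defined in a meta-logic $\FOL$ that has natural
number induction and case analysis on definitions. In this framework they
derived subject reduction, determinacy, and other properties of several
programming languages. The same architecture underlies the Abella prover
\cite{GMN12}.

McDowell and Miller also met difficulties with eigenvariables, and later logics
added the quantifier $\nabla$ in response \cite{MT05,Tiu08}. Such difficulties
show that particular proofs cannot be transcribed. They leave open whether any
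theorem is really lost. The meta-logic interprets arithmetic and accepts
auxiliary definitions, so one might expect that any awkward argument could, as a
last resort, be carried out on de Bruijn codes and transferred back.

We show that this expectation is false for the framework as it is used, and
that the cause lies in its unification. The rule for case analysis is stated for
arbitrary complete sets of unifiers, but McDowell and Miller confine themselves
to higher-order patterns, so that the rule has finitely many premises. We call a
finite derivation \emph{strict} if its unifiers satisfy a simple syntactic
condition (Definition~\ref{def:strict}). The condition holds for all unifiers
computed by pattern unification, and for all those composed of imitations,
projections, and variable eliminations. Our results are the following.

\begin{enumerate}
\item \emph{The Church--Rosser theorem for the usual specification of
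$\beta$-reduction has no strict derivation} (Theorem~\ref{thm:main}). Neither
has local confluence, normalization for simply typed terms, or the existence of
a reduct for a term with a redex. This holds for both styles of encoding that
McDowell and Miller use for their specification logics. It remains true if we
add constants, auxiliary definitions, excluded middle, extensionality, induction
on defined predicates, and all true arithmetic.

\item \emph{One non-strict inference recovers the arithmetical theory of
$\beta$-reduction} (Theorem~\ref{thm:transfer}). Take the explicit sequent
encoding and add a constructor for names. After one case analysis on the
equation $F\,a=G\,b$, with $a$ and $b$ distinct names, every first-order
sentence about reduction of closed terms is derivably equivalent to its de
Bruijn counterpart. In particular the Church--Rosser theorem is derivable.
\end{enumerate}

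The de Bruijn form of the Church--Rosser theorem does have a strict derivation.
So there is a real tradeoff between the two representations, and the restriction
to patterns changes which natural theorems can be proved.

The idea behind the first result is that a finite derivation mentions only
finitely many types. If it is strict, it cannot lead outside the terms that are
built from combinators of those types. These terms form a model of the
derivation, in which numbers are standard and no term is exotic. A counting
argument shows that the model omits any term whose bound variables are arranged
in a large grid. We then exhibit a term of the model whose reducts in the model
can be joined only in such a grid.

Part~I constructs the models and proves the result on grids. Part~II applies
them to $\beta$-reduction. Part~III proves the converse. Earlier work is
discussed in Sections~\ref{sec:related1} and~\ref{sec:related2}.

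\section*{Part I: THE META-LOGIC AND ITS BOUNDED MODELS}

We first recall the logic and define strict derivations. We then give a family
of models for such derivations and identify terms that the models omit.

\section{Strict derivations}\label{sec:strict}

Terms of $\FOL$ are simply typed $\lambda$-terms modulo $\beta\eta$-conversion,
and \emph{normal form} means $\eta$-long $\beta$-normal form. The type $o$ of
formulas does not occur in the types of variables, of term constants, or of the
arguments of predicates. Below, \emph{type} always means a type without $o$. The
signature contains $\zz:nt$, $\suc:nt\to nt$, and a predicate $\nat$ on $nt$.

The logic has the rules of the intuitionistic sequent calculus, including cut.
It has right rules stating that $\nat$ holds of $\zz$ and is closed under
$\suc$, and the induction rule
\[
\frac{\longrightarrow B\,\zz\qquad B\,j\longrightarrow B\,(\suc\,j)\qquad
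      B\,I,\Gamma\longrightarrow C}
     {\nat\,I,\Gamma\longrightarrow C}\;\natL ,
\]
where $j$ is not free in $B$.

A \emph{definition} is a set of clauses $p\,\bar t\triangleq B$, none of them
for $\nat$, in which the free variables of $B$ are free in $\bar t$. Predicates
have natural numbers as levels. The level condition of \cite{MM02} guarantees
that the predicates in $B$ have level at most that of $p$, and that those in the
antecedent of an implication have smaller level. The rules for a definition are
\[
\frac{\Gamma\longrightarrow B\theta}{\Gamma\longrightarrow(p\,\bar t)\theta}\;\defR
\qquad\qquad
\frac{\{\,B\theta,\Gamma\theta\longrightarrow C\theta\,\}}
     {p\,\bar u,\Gamma\longrightarrow C}\;\defL .
\]
In $\defL$ there is a premise for each clause $p\,\bar t\triangleq B$, renamed
apart, and each $\theta$ in a complete set of unifiers of $p\,\bar u$ and
$p\,\bar t$. Let $V$ consist of the free variables of the conclusion and of the
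clause. Completeness means that every unifier agrees on $V$ with $\theta\sigma$,
for some $\theta$ in the set and some $\sigma$. Equality at any type is defined
by the clause $X=X\triangleq\top$.

An occurrence of a free variable $Y$ in a normal form is \emph{strict}
\cite{PS98} if $Y$ is applied there to distinct bound variables (up to $\eta$)
and the occurrence is not inside an argument of a free variable.

\begin{definition}\label{def:strict}
A unifier $\theta$ in an instance of $\defL$ is \emph{strict} if every variable
that is free in one of the terms $X\theta$, for $X\in V$, has a strict
occurrence in at least one of these terms. A derivation is \emph{strict} if it
is finite and all its unifiers are strict.
\end{definition}

In a higher-order pattern every occurrence of a free variable is strict. Hence
the most general unifiers computed by pattern unification \cite{Mil91} are
strict, as are Huet's imitation and projection substitutions \cite{Hue75}. A
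variable elimination $[t/X]$, with $X$ not free in $t$, is strict for arbitrary
$t$, because it fixes the variables of $t$. Compositions of strict substitutions
are strict: substituting a term at a strict occurrence only renames its outer
bound variables, and the path leading to the occurrence is unchanged. Thus a
strict derivation may analyze many equations that are not patterns.

\section{Bounded terms and bounded models}\label{sec:models}

For the semantics we add infinitely many new constants of each type, called
\emph{parameters}. They do not occur in derivations. A \emph{bound} is a finite
set $T$ of types that contains $\sigma$ and $\tau$ whenever it contains
$\sigma\to\tau$. A statement holds \emph{for large $T$} if it holds for every
bound that includes some fixed finite set of types.

\subsection{Bounded terms}

\begin{definition}
The \emph{$T$-expressions} are the $\lambda$-terms, not taken modulo conversion,
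that are generated as follows.
\begin{enumerate}
\item A variable or constant whose type is in $T$ is a $T$-expression.
\item A well-typed application of one $T$-expression to another is a
$T$-expression.
\item If $E$ is a $T$-expression of base type, and $\lambda x_1\ldots x_n.E$ is
closed and has its type in $T$, then it is a $T$-expression. We call it a
\emph{combinator}.
\end{enumerate}
$\K$ is the set of closed terms convertible to a closed $T$-expression. A
\emph{$T$-valuation} assigns members of $\K$ to variables.
\end{definition}

The body of a combinator may be arbitrarily large. Since combinators are closed,
$T$-expressions are closed under substitution of $T$-expressions for free
variables. The next two propositions say that $\K$ is closed under building
terms by a fixed recipe, and under taking them apart by matching.

\begin{proposition}[Instantiation]\label{prp:inst}
Let $t$ be a term. For large $T$, we have $t\rho\in\K$ for every $T$-valuation
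$\rho$ of the free variables of $t$.
\end{proposition}
\begin{proof}
This is $\lambda$-lifting \cite{Joh85}. In the normal form of $t$, working from
the inside out, replace each maximal abstraction $\lambda\bar y.u$ with free
variables $\bar z$ by $(\lambda\bar z\bar y.u)\,\bar z$. The result is
convertible to $t$, and is a $T$-expression once $T$ contains the types of its
subterms. Now substitute closed $T$-expressions for its free variables.
\end{proof}

\begin{proposition}[Matching]\label{prp:match}
Let $Y$ have a strict occurrence in $t$, and let its type be in $T$. If $\sigma$
substitutes closed terms for the free variables of $t$ and $t\sigma\in\K$, then
$Y\sigma\in\K$.
\end{proposition}
\begin{proof}
Every $T$-expression of base type reduces to the form $h\,E_1\ldots E_m$, where
$h$ is a variable or constant and the $E_j$ are $T$-expressions. Indeed, a
combinator in head position has all of its arguments, and contracting these
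redexes together gives another $T$-expression. The process stops by strong
normalization.

Call a possibly open term \emph{expressible} if it is convertible to a
$T$-expression. Follow the path in the normal form of $t$ down to the strict
occurrence. A subterm above that occurrence has the form
$u=\lambda\bar y.\,h\,u_1\ldots u_m$, with $h$ a constant or a variable bound in
$t$. Suppose $u\sigma$ is convertible to the $T$-expression $E$. Then
$E\,\bar y$ is a $T$-expression of base type. Reducing it as above and comparing
normal forms shows that every $u_j\sigma$ is expressible.

At the end of the path we find that $(Y\sigma)\,y_1\ldots y_k$ is convertible to
a $T$-expression $E$ of base type, where the $y_j$ are distinct variables.
Replace all other free variables of $E$ by parameters. This preserves the
equation, since $Y\sigma$ is closed. Then $\lambda y_1\ldots y_k.E$ is a closed
$T$-expression convertible to $Y\sigma$.
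\end{proof}

\subsection{Soundness}

Fix a definition. The structure $\Mod$ assigns truth values to closed formulas,
which may contain parameters. The connectives are classical, and \emph{the
quantifiers range over $\K$}. The predicate $\nat$ holds exactly of the
numerals. The other predicates are interpreted level by level as the least
relations on closed terms that satisfy this condition:
\begin{quote}
$p\,\bar u$ is true if and only if there are a clause $p\,\bar t\triangleq B$
and a $T$-valuation $\rho$ of its free variables such that $\bar t\rho=\bar u$
and $B\rho$ is true.
\end{quote}
The level condition makes the operator at each level monotone, so these
relations exist. We call a sentence \emph{safe} if it is true in $\Mod$ for
large $T$.

\begin{theorem}[Soundness]\label{thm:sound}
If $\Gamma\longrightarrow C$ has a strict derivation, $C$ is a sentence, and
$\Gamma$ consists of safe sentences, then $C$ is safe.
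\end{theorem}
\begin{proof}
Take $T$ to contain $nt\to nt$ and the types of all variables in the derivation
and in the clauses it uses. Take it large enough, too, for
Proposition~\ref{prp:inst} to apply to each term substituted by an instance of
$\forall\mathcal L$, $\exists\mathcal R$, or $\defR$. There are only finitely
many such requirements. We show by induction that every sequent of the
derivation is true under every $T$-valuation. A valuation can always be extended
to further variables of the derivation by using parameters.

The propositional, structural, and eigenvariable rules are sound as usual. The
three rules just named are sound by Proposition~\ref{prp:inst}. The rules for
$\nat$ are sound because all numerals belong to $\K$.

For $\defL$, suppose a $T$-valuation makes $p\,\bar u$ and $\Gamma$ true. By the
interpretation of $p$, it extends to a $T$-valuation $\rho$ of $V$ that unifies
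$p\,\bar u$ with the head of a clause and makes its body $B$ true. Treating
parameters temporarily as new variables, we obtain from completeness a unifier
$\theta$ of the inference and a substitution $\sigma$ with $\rho=\theta\sigma$
on $V$. We may take $\sigma$ to be closed. Each free variable $Y$ of the premise
for $\theta$ has a strict occurrence in some $X\theta$ with $X\in V$, and
$X\theta\sigma=X\rho\in\K$. So $Y\sigma\in\K$ by Proposition~\ref{prp:match}.
The induction hypothesis for this premise, applied to $\sigma$, shows that
$C\rho$ is true.
\end{proof}

We interpret arithmetic on $\nat$ as in \cite[Section~3]{MM02}, with the graphs
of addition and multiplication defined by their usual Horn clauses.

\begin{proposition}\label{prp:safe}
The universal closures of the following formulas are safe:
\begin{enumerate}
\item all instances of excluded middle;
\item all true sentences of arithmetic;
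\item all instances of the induction scheme stating that a defined predicate is
included in every formula closed under its clauses;
\item extensionality, $\forall x(F\,x=G\,x)\supset F=G$, at every function type;
\item all quantifier-free formulas built from equations that hold for all closed
terms with parameters.
\end{enumerate}
\end{proposition}
\begin{proof}
The structure $\Mod$ is classical, its numbers are standard, and its predicates
are least fixed points. This gives (1)--(3). For large $T$ the finitely many
equations in a given sentence have their syntactic meaning, by
Proposition~\ref{prp:inst}. This gives (5), and (4) follows on taking for $x$ a
parameter that occurs in neither $F$ nor $G$.
\end{proof}

\section{The limits of bounded terms}\label{sec:grid}

From now on the signature contains a base type $i$ and the constants
$\app:i\to i\to i$ and $\abs:(i\to i)\to i$. We write $M\cdot N$, associating to
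the left, for $\app\,M\,N$, and $\Lambda x.M$ for $\abs\,(\lambda x.M)$. A
closed term of type $i$ is \emph{pure} if its normal form contains no other
constants. The pure terms represent the closed untyped $\lambda$-terms.

For distinct parameters $e_{jk}$ of type $i$, where $1\le j,k\le n$, let
\[
G_n=\Lambda x_1\ldots\Lambda x_n\,\Lambda y_1\ldots\Lambda y_n.\;
    C_{11}\cdot C_{12}\cdots C_{nn},
\qquad C_{jk}=(e_{jk}\cdot x_j\cdot y_k).
\]
Let $P_n$ be the pure term obtained from $G_n$ by turning the $e_{jk}$ into
variables and binding them all with $\Lambda$.

\begin{theorem}[Grid Theorem]\label{thm:grid}
For each bound $T$ containing $i\to i$, we have $P_n\notin\K$ for all
sufficiently large $n$.
\end{theorem}
\begin{proof}
If $\abs\,R\in\K$, then $R\in\K$ by Proposition~\ref{prp:match}, and so
$R\,e\in\K$ for every parameter $e:i$. It therefore suffices to treat $G_n$.
Suppose that $n\ge2$ and that $G_n$ is the normal form of a closed
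$T$-expression $E$.

We may assume that each $e_{jk}$ occurs exactly once in $E$. To arrange this,
give all their occurrences distinct new names. Renaming constants commutes with
normalization, so for each $(j,k)$ exactly one of the new names survives in the
normal form. Change that name back to $e_{jk}$, and change all the names that do
not survive to some other parameter.

\emph{A finite interpretation.} Let $X$ be the disjoint union of the sets of
Boolean functions of arity $0$, $1$, and $2$. Those of arity $0$ are the truth
values. Interpret each base type by $X$ and each function type by the full
function space. If $v$ is a truth value, let $\app(u,v)$ be $u\wedge v$ when $u$
is a truth value, and the result of fixing the first argument of $u$ to $v$
otherwise. If $v$ is not a truth value, let $\app(u,v)=0$. Let $\abs(f)$ be $1$
if $f(0)=1$ or $f(1)=1$, and $0$ otherwise. Fix arbitrary values for all other
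constants except the $e_{jk}$.

If each $e_{jk}$ is interpreted by a binary Boolean function $\alpha_{jk}$, then
$G_n$, and hence $E$, has value $1$ exactly when
\begin{equation}\label{eq:sat}
\textstyle\bigwedge_{j,k}\alpha_{jk}(x_j,y_k)\quad\text{is satisfiable.}
\end{equation}

\emph{A balanced subexpression.} Descend from the root of $E$, passing from a
combinator to its body, and from an application to a side that contains at least
half of its $e_{jk}$. Stop at the first subexpression $U$ that contains at most
$2n^2/3$ of them. Let $I$ be the set of cells $(j,k)$ whose parameter lies in
$U$. Both $I$ and its complement have at least $n^2/3$ elements.

Call a row or column of the grid \emph{mixed} if it meets both $I$ and its
complement. If fewer than $n/3$ rows are mixed, they hold fewer than $n^2/3$
cells. Then some row lies inside $I$ and some row lies outside it, so every
column is mixed. Rows and columns play symmetric roles in \eqref{eq:sat}, so we
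may assume that at least $n/3$ rows are mixed.

The free variables of $U$ are among the variables $\bar w$ of the innermost
combinator that encloses it; if there is none, $\bar w$ is empty. The type of
that combinator and the type of $U$ are in $T$. Hence the number of possible
values of $\lambda\bar w.U$ is at most a constant $b$ that depends only on $T$.

\emph{Counting.} In each mixed row $j$ choose cells $p_j\in I$ and
$q_j\notin I$. For mixed rows $j$ and $j'$, let $\alpha^{j,j'}$ assign the
function $(x,y)\mapsto x$ to $p_j$, the function $(x,y)\mapsto\neg x$ to
$q_{j'}$, and the constant function $1$ to every other cell. By \eqref{eq:sat},
$E$ has value $1$ under $\alpha^{j,j'}$ if and only if $j\ne j'$.

The value of $\lambda\bar w.U$ under $\alpha^{j,j'}$ depends only on $j$. If
$n>3b$, two different mixed rows $j$ and $j'$ give it the same value. The
assignments $\alpha^{j,j}$ and $\alpha^{j',j}$ then agree on the value of
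$\lambda\bar w.U$ and on every constant that occurs outside $U$. They must give
$E$ the same value, a contradiction.
\end{proof}

\section*{Part II: UNDERIVABLE PROPERTIES OF $\beta$-REDUCTION}

We now specify $\beta$-reduction in the two-level style and determine what the
specification means in $\Mod$. The Grid Theorem then yields the main result.

\section{Representation of the untyped $\lambda$-calculus}\label{sec:spec}

Table~\ref{tab:seq} shows the \emph{explicit sequent encoding} of the
specification logic, taken from \cite[Section~5.1]{MM02}. The subscript of
$\seq$ bounds the height of a derivation. Table~\ref{tab:spec} shows the object
system. There $A\Leftarrow B$ stands for the clause
$\prog\,A\,B\triangleq\top$, and the coercion $\langle\,\rangle$ from atoms to
goals is omitted. Simple types are terms of type $i$ built from the constants
$\con{gnd}$ and $\con{arr}$. Within a formula of $\FOL$, an object-level atom
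$A$ abbreviates
$\exists h(\nat\,h\wedge\seq_h\,\nil\,\langle A\rangle)$.

\begin{table}[t]
\caption{Explicit sequent encoding of the specification logic}\label{tab:seq}
\[
\begin{array}{rcl}
\hline
\seq_I\,(A'::L)\,\langle A\rangle&\triangleq&\con{element}\,A\,(A'::L)\\
\seq_I\,L\,\con{tt}&\triangleq&\top\\
\seq_{\suc I}\,L\,(B\with C)&\triangleq&\seq_I\,L\,B\wedge\seq_I\,L\,C\\
\seq_{\suc I}\,L\,(A\Rightarrow B)&\triangleq&\seq_I\,(A::L)\,B\\
\seq_{\suc I}\,L\,(\bigwedge B)&\triangleq&\forall x\,\seq_I\,L\,(B\,x)\\
\seq_{\suc I}\,L\,\langle A\rangle&\triangleq&
   \exists b(\prog\,A\,b\wedge\seq_I\,L\,b)\\[3pt]
\con{element}\,A\,(A::L)&\triangleq&\top\\
\con{element}\,A\,(A'::L)&\triangleq&\con{element}\,A\,L\\
\hline
\end{array}
\]
\end{table}

\begin{table}[t]
\caption{Object logic encoding of reduction and typing}\label{tab:spec}
\[
\begin{array}{rcl}
\hline
\term\,(M\cdot N)&\Leftarrow&\term\,M\with\term\,N\\
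\term\,(\abs\,R)&\Leftarrow&\bigwedge x(\term\,x\Rightarrow\term\,(R\,x))\\[3pt]
\redex\,((\abs\,R)\cdot N)&\Leftarrow&\con{tt}\\
\redex\,(M\cdot N)&\Leftarrow&\redex\,M\\
\redex\,(M\cdot N)&\Leftarrow&\redex\,N\\
\redex\,(\abs\,R)&\Leftarrow&\bigwedge x\,\redex\,(R\,x)\\[3pt]
\step\,((\abs\,R)\cdot N)\,(R\,N)&\Leftarrow&\con{tt}\\
\step\,(M\cdot N)\,(M'\cdot N)&\Leftarrow&\step\,M\,M'\\
\step\,(M\cdot N)\,(M\cdot N')&\Leftarrow&\step\,N\,N'\\
\step\,(\abs\,R)\,(\abs\,R')&\Leftarrow&\bigwedge x\,\step\,(R\,x)\,(R'\,x)\\[3pt]
\steps\,M\,M&\Leftarrow&\con{tt}\\
\steps\,M\,N&\Leftarrow&\step\,M\,M'\with\steps\,M'\,N\\[3pt]
\typeof\,(M\cdot N)\,W&\Leftarrow&\typeof\,M\,(\con{arr}\,U\,W)\with\typeof\,N\,U\\
\typeof\,(\abs\,R)\,(\con{arr}\,U\,W)&\Leftarrow&
   \bigwedge x(\typeof\,x\,U\Rightarrow\typeof\,(R\,x)\,W)\\
\hline
\end{array}
\]
\end{table}

The \emph{explicit eigenvariable encoding} of the same system follows
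\cite[Sections~4.4 and~5.2]{MM02}. It uses a type $\con{evs}$ with constants
$\fst:\con{evs}\to i$ and $\rst:\con{evs}\to\con{evs}$. Every term, atom, goal,
and list acquires an extra argument $l:\con{evs}$, and the constructors act
pointwise. The clause for $\bigwedge$ becomes
\[
\textstyle
\seq_{\suc I}\,L\,(\lambda l.\bigwedge x\,(B\,l\,x))\triangleq
\seq_I\,(\lambda l.L\,(\rst\,l))\,(\lambda l.B\,(\rst\,l)\,(\fst\,l)).
\]
Eigenvariables are thus represented by the terms $\fst\,(\rst^j\,l)$. In this
encoding we identify a closed term $M:i$ with $\lambda l.M$. For large $T$, one
of them is in $\K$ exactly when the other is.

A definition \emph{extends} either encoding if it contains the clauses of that
encoding and has no further clauses for $\seq$ or $\con{element}$. It may have
further clauses for $\prog$, provided their atoms are headed by constants other
than the five predicates of Table~\ref{tab:spec}. It is otherwise arbitrary.

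We consider four sentences. In the second encoding their variables have type
$\con{evs}\to i$.
\begin{align*}
\mathrm{CR}:\;&\forall m\,n_1\,n_2\,\bigl(\term\,m\supset\steps\,m\,n_1\supset
   \steps\,m\,n_2\supset\exists p(\steps\,n_1\,p\wedge\steps\,n_2\,p)\bigr)\\
\mathrm{WCR}:\;&\forall m\,n_1\,n_2\,\bigl(\term\,m\supset\step\,m\,n_1\supset
   \step\,m\,n_2\supset\exists p(\steps\,n_1\,p\wedge\steps\,n_2\,p)\bigr)\\
\mathrm{RED}:\;&\forall m\,(\term\,m\supset\redex\,m\supset\exists n\,\step\,m\,n)\\
\mathrm{WN}:\;&\forall m\,t\,\bigl(\typeof\,m\,t\supset
   \exists n(\steps\,m\,n\wedge(\redex\,n\supset\bot))\bigr)
\end{align*}
We write $\to$ for one step of $\beta$-reduction between the untyped terms being
represented. This is distinct from conversion in the meta-language.

\begin{proposition}\label{prp:meaning}
Let the definition extend either encoding. For large $T$, the following hold in
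$\Mod$ for all $M,N\in\K$ with $M$ pure.
\begin{enumerate}
\item $\step\,M\,N$ is true if and only if $N$ is pure and $M\to N$.
\item $\steps\,M\,N$ is true if and only if there is a reduction from $M$ to $N$
all of whose terms are in $\K$.
\item $\term\,M$ is true; $\redex\,M$ is true if $M$ contains a redex; and
$\typeof\,M\,W$ is true if $M$ has the simple type $W$.
\end{enumerate}
\end{proposition}
\begin{proof}
For the forward direction of (1), use induction on the subscript of $\seq$.
Allow $M$ to have free object variables, represented by parameters in the first
encoding and by the terms $\fst\,(\rst^j\,l)$ in the second. The list of
assumptions stays empty, so the atom must come from one of the four clauses for
$\step$. Only the last needs comment.

In the first encoding, instantiate the quantifier with a parameter $e$ that
occurs in neither $R$ nor $R'$. The induction hypothesis gives
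$R\,e\to R'\,e$, and so $\abs\,R\to\abs\,R'$. In the second encoding it gives
$R\,(\rst\,l)\,(\fst\,l)\to R'\,(\rst\,l)\,(\fst\,l)$. The substitution
$[\rst\,l/l,\;\fst\,l/x]$ is injective on normal forms, since each $l$ in the
result lies directly under the $\rst$ or $\fst$ that was put there. On
representations of untyped terms it merely renames the free object variables.
Hence $R\,l\,x\to R'\,l\,x$, as required.

The forward direction of (2) follows by another induction on the subscript,
since the intermediate term $M'$ is supplied by a $T$-valuation.

For each remaining claim, take the evident derivation in the specification
logic. Every variable of a clause in Table~\ref{tab:spec} has a strict
occurrence in the atom being defined, with two exceptions: $M'$ in the second
clause for $\steps$, and $U$ in the first clause for $\typeof$. Our derivation
instantiates these with members of $\K$ that contain no eigenvariables, namely
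the terms of the given reduction and closed terms built from $\con{gnd}$ and
$\con{arr}$.

We show by induction on height that, for any derivation with this property whose
end-sequent is represented by $L,B\in\K$, the atom $\seq_h\,L\,B$ is true for
all $h$ at least that height. At each step, the values of the clause variables
are in $\K$, by Proposition~\ref{prp:match} or by the property just noted. The
premises are obtained from these values by finitely many fixed terms, so they
are in $\K$ by Proposition~\ref{prp:inst}. The clauses for $\con{element}$ are
handled in the same way. For $\bigwedge$ in the first encoding we must treat
every $x\in\K$. Substituting $x$ for the eigenvariable gives a derivation with
the same height and the same property, to which the induction hypothesis
applies.
\end{proof}

\section{Analysis of confluence in bounded models}\label{sec:main}

\subsection{A family of reductions}

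Let $P=\Lambda x_1\ldots\Lambda x_q.B$, where $B$ is built from the variables
$x_r$ by $\cdot$ alone. Each $P_n$ has this form. We hide each variable
occurrence of $B$ behind a projection. For $1\le r\le q$ and $0\le j\le q$, put
\[
[r,j]=(\Lambda z_{j+1}\ldots\Lambda z_q.\,v)\cdot x_{j+1}\cdots x_q,
\qquad
v=\begin{cases}z_r&\text{if }j<r,\\ x_r&\text{if }j\ge r.\end{cases}
\]
Then $[r,q]=x_r$. For $j<q$, the term $[r,j]$ has exactly one redex, and
contracting it gives $[r,j+1]$.

Given a function $f$ from the leaves of $B$ to $\{0,\ldots,q\}$, let $P[f]$ be
obtained from $P$ by replacing each leaf $\ell$, labelled $x_r$, by
$[r,f(\ell)]$. Different functions give different terms. No $[r,j]$ is an
abstraction, so the one-step reducts of $P[f]$ are exactly the terms obtained by
increasing $f$ by one at a single leaf. In particular all reductions from $P[0]$
are finite, and its only reduct without a redex is $P$.

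The point of the construction is that any one projection can be evaluated within
a bound that does not depend on $P$.

\begin{proposition}\label{prp:axis}
For large $T$ the following holds for all such $P$: if $f$ is nonzero on at most
one leaf, then $P[f]\in\K$.
\end{proposition}
\begin{proof}
Let $f$ vanish except possibly at the leaf $\ell$, labelled $x_r$, and let
$j=f(\ell)$. Put $\kappa=(i\to i)\to(i\to i)\to i\to i$. For $1\le t\le q$
define a closed term of type $\kappa\to\kappa$ by
\[
L_t=\lambda k\,S\,S'\,v.\;\Lambda x.\;k\;(\lambda h.(S\,h)\cdot x)\;S''\;v''.
\]
Here $S''$ is $\lambda h.(S'\,h)\cdot x$ if $t>j$, and is $S'$ otherwise; $v''$
is $x$ if $t=r$, and is $v$ otherwise. There are only four possible terms $L_t$.
By Proposition~\ref{prp:inst}, for large $T$ they belong to $\K$, as do $\app$,
$\abs$, $\lambda h.h$, and $K=\lambda u.\Lambda z.u$. For any closed $Q:\kappa$
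and any parameter $e:i$,
\begin{multline}\label{eq:fold}
L_1(L_2(\cdots(L_q\,Q)))\;(\lambda h.h)\;(\lambda h.h)\;e\\
=\Lambda x_1\ldots\Lambda x_q.\;
Q\;(\lambda h.\,h\cdot x_1\cdots x_q)\;(\lambda h.\,h\cdot x_{j+1}\cdots x_q)\;x_r .
\end{multline}

For $j'<r'\le q$, the projection
\[
\pi_{r',j'}=\Lambda z_{j'+1}\ldots\Lambda z_q.\,z_{r'}
=K^{r'-j'-1}\bigl(\abs\,(\lambda z.\,K^{q-r'}z)\bigr)
\]
is in $\K$. Indeed, $\lambda z.K^{q-r'}z$ becomes a combinator when $K$ is
replaced by a closed $T$-expression.

Form $B'$ from $B$ as follows. Replace $\ell$ by $S'\,\pi_{r,j}$ if $j<r$, and
by $S'\,(K^{q-j}v)$ if $j\ge r$. Replace every other leaf, labelled $x_{r'}$, by
$S\,\pi_{r',0}$. Then $B'$ is built by application from $S$, $S'$, $v$, and
members of $\K$. So $Q=\lambda S\,S'\,v.B'$ is convertible to a combinator. For
this $Q$, the left side of \eqref{eq:fold} is in $\K$ and the right side is
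$P[f]$.
\end{proof}

\subsection{The main theorem}

\begin{theorem}[Underivability]\label{thm:main}
Let the definition extend the explicit sequent encoding or the explicit
eigenvariable encoding, over any signature containing their constants. For large
$T$, the sentences $\mathrm{CR}$, $\mathrm{WCR}$, $\mathrm{RED}$, and
$\mathrm{WN}$ are all false in $\Mod$. Consequently none of them has a strict
derivation, even from safe assumptions such as those of
Proposition~\ref{prp:safe}.
\end{theorem}
\begin{proof}
Let $T$ contain $i\to i$ and be large enough for
Propositions~\ref{prp:meaning} and~\ref{prp:axis}. By Theorem~\ref{thm:grid},
choose $P=P_n$ outside $\K$. The term $M=P[0]$ is in $\K$. Let $\Omega$ be the
set of terms reachable from $M$ by reductions that stay in $\K$. By
Proposition~\ref{prp:meaning}, $\step$ and $\steps$ describe exactly the
reductions inside $\Omega$ when their first argument is in $\Omega$.

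Since $P\notin\Omega$, every member of $\Omega$ contains a redex. Since all
reductions from $M$ are finite, some $Z=P[f]\in\Omega$ has no one-step reduct in
$\K$. Thus RED is false at $Z$.

Choose a leaf $\ell$ with $f(\ell)<q$, and let $g$ have the value $q$ at $\ell$
and $0$ elsewhere. By Proposition~\ref{prp:axis}, the whole reduction from $M$
to $P[g]$ stays in $\K$. The only $p$ for which $\steps\,Z\,p$ is true is $Z$
itself. But $Z$ is not a reduct of $P[g]$, because $f(\ell)<g(\ell)$. Thus CR is
false at $M$, $Z$, and $P[g]$.

Reduction inside $\Omega$ is therefore terminating and not confluent. By
Newman's lemma it is not locally confluent, so WCR is false.

Finally, $P_n$ is simply typable. Give all the $x_j$ and $y_k$ of $G_n$ the base
type; each $e_{jk}$ occurs only once and can be given the type its position
requires. The term $[r,0]$ has the type of $x_r$ if each $z_t$ is given the type
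of $x_t$. So $M$ is simply typable. As every member of $\Omega$ contains a
redex, WN is false at $M$.

The last assertion follows from Theorem~\ref{thm:sound}.
\end{proof}

\subsection{Discussion}

The countermodel contains only genuine $\lambda$-terms, and it judges correctly
whether one of its pure terms reduces to another in one step. What it lacks is a
witness. This is why stronger induction principles and further arithmetical
truths do not help. The operational semantics studied in \cite{MM02} do not
reduce under abstractions, so they never call for such a witness.

The missing operation is the abstraction of a parameter from a term. If $\K$
were closed under passing from $t[e/x]$ to $\lambda x.t$, with $e$ not in $t$,
then for large $T$ a structural induction would put every pure term in $\K$.
Any particular term can be built using enough types. No single finite set of
types serves for all terms.

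\section{Related work}\label{sec:related1}

McDowell and Miller give an example in which the explicit sequent encoding
cannot follow an informal argument about eigenvariables. They also note that
their proof of unicity of typing depends on a special feature of PCF
\cite[Sections~4.3 and~8.2]{MM02}. Their remedy is the explicit eigenvariable
encoding, which Theorem~\ref{thm:main} also covers. Miller and Tiu responded
with $\nabla$ \cite{MT05}. Tiu reports that an early combination of $\nabla$
with induction fails to prove the instantiation property of the specification
logic, and repairs this with nominal constants \cite{Tiu08}. Raising over
nominal constants provides the abstraction operation just discussed, and our
theorem does not apply to these logics. We know of no earlier proof that a
standard theorem such as confluence is beyond the framework of \cite{MM02}
whatever auxiliary definitions are used.

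Joly, answering a question of Statman, classified the simple types whose closed
terms are generated by finitely many combinators \cite{Jol01}. The type that
encodes untyped $\lambda$-terms is not among them. The fact that some pure terms
escape every bound is thus essentially his. We need an explicit family of such
terms, and a class of terms closed under matching, so we have given an
independent proof. Its balanced cut and mixed rows follow the usual pattern of
lower bounds for the clique-width of grids; see, for example, \cite{GR00}.
Strict occurrences were introduced by Pfenning and Sch\"urmann in their study of
notational definitions \cite{PS98}.

\section*{Part III: ONE FLEX-FLEX EQUATION}

We now show that strictness cannot be dropped from Theorem~\ref{thm:main}, and
that very little non-strict unification is needed. In this part we use the
explicit sequent encoding, with no further clauses for $\prog$. We add a
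constant $\nm:nt\to i$, and call $\nm\,j$ a \emph{name} when $\nat\,j$ holds. We
also add lists of terms of type $i$, and the auxiliary definitions described
below. Theorem~\ref{thm:main} applies to this extension.

We argue informally inside $\FOL$, and must keep track of the unifiers used. For
each defined predicate, apply $\defL$ to an atom whose arguments are distinct
eigenvariables. The unifiers are strict, and we obtain a formula stating that
the atom holds only if its arguments equal those of some clause head whose body
holds. Later case analyses are instances of this formula. Substitutivity of
equality, and the injectivity and distinctness of constructors, are also derived
strictly at variable arguments and then instantiated. Every other unification
problem that we use is displayed.

\section{Functions of two variables}\label{sec:unif}

Let $a,a',b,b'$ be the names $\nm\,0,\nm\,1,\nm\,2,\nm\,3$. The variables
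$r,r',F,G$ have type $i\to i$, and $H$ has type $i\to i\to i$.

\begin{proposition}\label{prp:unif}
The universal closures of the following formulas are derivable:
\begin{align*}
&r\,(\nm\,j)=r'\,(\nm\,j)\supset r\,(\nm\,(\suc\,j))=r'\,(\nm\,(\suc\,j))
   \supset r=r' \tag{Ext}\\
&H\,a\,b'=F\,a\supset H\,a'\,b=G\,b\supset F\,a'=G\,b'\supset
   F=\lambda x.H\,x\,b' \tag{Sq}\\
&F\,a=G\,b\supset\exists H\,(F=\lambda x.H\,x\,b\wedge G=\lambda y.H\,a\,y).
   \tag{Am}
\end{align*}
The first two have strict derivations. The third has a finite derivation with
one non-strict inference.
\end{proposition}
\begin{proof}
Several equations can be combined into one by pairing their sides with $\app$.
It therefore suffices to give a most general unifier for the hypotheses of each
formula. Note that substituting a term for a variable of type $i$ in a normal
form creates no redex of the meta-language.

For (Ext) the unifier is $[r/r']$, which is strict. To see that it is most
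general, suppose that $r$ and $r'$ agree at two different terms $u$ and $u'$,
and that the normal forms of $r\,x$ and $r'\,x$ differ. At a topmost position
where their heads differ, one must have $x$ and the other a term $w\ne x$. Then
$u=w[u/x]$ and $u'=w[u'/x]$. Comparing sizes shows that $x$ does not occur in
$w$, so $u=u'$, a contradiction. No substitution makes $\nm\,j$ and
$\nm\,(\suc\,j)$ equal.

For (Sq) the unifier is $[\lambda x.H\,x\,b'/F,\;\lambda y.H\,a'\,y/G]$. It is
strict because it fixes $H$. Take any solution of the three equations. The four
names have no proper subterms of type $i$, so we may regard them as leaves. The
normal forms of $F\,x$, $G\,y$, and $H\,x\,y$ then coincide except at leaves
holding $x$, $y$, or one of these names. Consider such a leaf.
\begin{itemize}
\item If $H$ has $x$ there, the second equation shows that $G$ has $a'$. Then
$F$ produces $a$ from $a$ and $a'$ from $a'$, so $F$ has $x$.
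\item If $H$ has $y$, then symmetrically $F$ has $b'$ and $G$ has $y$.
\item If $H$ has a name $v$, then $F$ has $v$, or else $F$ has $x$ and $v=a$. In
the latter case $G$ has $a$, and the third equation gives $a'=a$. So $F$ has
$v$, and by symmetry $G$ has $v$.
\end{itemize}
In each case the solution agrees with the proposed unifier.

For (Am) the unifier is $[\lambda x.H\,x\,b/F,\;\lambda y.H\,a\,y/G]$ with $H$
new. Given a solution, let $w$ be the normal form of $F\,a=G\,b$. The
occurrences of $x$ in $F\,x$ mark certain occurrences of $a$ in $w$, and those
of $y$ in $G\,y$ mark certain occurrences of $b$. These positions are disjoint.
Replacing them by $x$ and $y$, respectively, and abstracting gives the required
value of $H$. This unifier is not strict.
\end{proof}

The next proposition says that a function given by a term in each variable
separately is given by a term in both variables together.

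\begin{proposition}\label{prp:joint}
For every formula $\varphi(x,y,m)$, the following is strictly derivable from
\textup{(Am)}. Suppose that for all $x$ and $y$ at most one $m$ satisfies
$\varphi$, and that
\[
\forall y\,\exists F\,\forall x\;\varphi(x,y,F\,x)
\qquad\text{and}\qquad
\forall x\,\exists G\,\forall y\;\varphi(x,y,G\,y).
\]
Then $\exists H\,\forall x\,\forall y\;\varphi(x,y,H\,x\,y)$.
\end{proposition}
\begin{proof}
Write $F_y$ and $G_x$ for witnesses at the finitely many arguments we need. By
uniqueness, $F_y\,x=G_x\,y$. Applying (Am) to $F_b\,a=G_a\,b$ gives $H$ with
$F_b=\lambda x.H\,x\,b$ and $G_a=\lambda y.H\,a\,y$. Now
\[
H\,a\,b'=G_a\,b'=F_{b'}\,a,\qquad
H\,a'\,b=F_b\,a'=G_{a'}\,b,\qquad
F_{b'}\,a'=G_{a'}\,b'.
\]
So $F_{b'}=\lambda x.H\,x\,b'$ by (Sq). For arbitrary $x$, the terms $G_x$ and
$H\,x$ therefore agree at $b$ and at $b'$. They are equal by (Ext).
\end{proof}

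\section{Adequacy inside the meta-logic}\label{sec:adequacy}

With addition and multiplication defined as in Section~\ref{sec:models}, every
theorem of Heyting arithmetic (HA) has a strict derivation, since only
first-order unification is involved. We code de Bruijn terms
$c::=\#p\mid c\,d\mid\lambda c$ as natural numbers in a standard primitive
recursive way. A code has \emph{scope} $k$ if its free indices are less than
$k$. We write $c\to d$ and $c\to^*d$ for the arithmetical formulas expressing
$\beta$-reduction.

Length, concatenation, and selection of the $p$th entry $E_p$ of a list are
defined by their usual Horn clauses. Denotation is defined by the following
clause, in which $p$, $d$, and $e$ range over $\nat$:
\[
\begin{array}{rcl}
\den\,c\,E\,m&\triangleq&\exists p\,(c=\#p\wedge E_p=m)\\
&\vee&\exists d\,e\,n\,n'\,(c=d\,e\wedge m=n\cdot n'\wedge
       \den\,d\,E\,n\wedge\den\,e\,E\,n')\\
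&\vee&\exists d\,r\,(c=\lambda d\wedge m=\abs\,r\wedge
       \forall x\,\den\,d\,(x::E)\,(r\,x)).
\end{array}
\]
Giving $\den$ a sufficiently high level satisfies the level condition.

\begin{proposition}[Totality]\label{prp:total}
It is strictly derivable from \textup{(Am)} that for every code $c$ of scope $k$
and every list $E$ of length $k$ there is exactly one $m$ with
$\den\,c\,E\,m$.
\end{proposition}
\begin{proof}
Uniqueness follows by induction on $c$, using (Ext) in the case of an
abstraction. For existence we consider lists that depend on one variable,
described by
\[
\con{len}\;\zz\;(\lambda x.\nil)\triangleq\top,\qquad
\con{len}\;(\suc\,K)\;(\lambda x.\,A\,x::E\,x)\triangleq\con{len}\,K\,E .
\]
By induction on $k$, if $\con{len}\,k\,E$ then $E\,x$ has length $k$ for every
$x$; and if a list $E'$ has length $k$ then $\con{len}\,k\,(\lambda y.E')$. It
therefore suffices to prove, by induction on $c$, that
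\[
\text{if $c$ has scope $k$ and }\con{len}\,k\,E,\text{ then }
\exists r\,\forall x\;\den\,c\,(E\,x)\,(r\,x).
\]
For $\#p$, an induction on $p$ extracts the required component of $E$. For an
application, take $r=\lambda x.(r_1\,x)\cdot(r_2\,x)$, where $r_1$ and $r_2$
come from the induction hypothesis.

For $\lambda d$, let $\varphi(x,y,m)$ be $\den\,d\,(y::E\,x)\,m$. For fixed $y$
the list $\lambda x.\,y::E\,x$ satisfies $\con{len}\,(\suc\,k)$, and for fixed
$x$ so does $\lambda y.\,y::E\,x$. The induction hypothesis thus supplies both
assumptions of Proposition~\ref{prp:joint}. With the resulting $H$, take
$r=\lambda x.\abs\,(H\,x)$.
\end{proof}

We write $\sem{c}E$ for this unique term, always assuming that the scope of $c$
is the length of $E$. \emph{All remaining derivations in this section are strict
derivations from the statement of Proposition~\ref{prp:total}.} We have
$\sem{\#p}E=E_p$ and $\sem{c\,d}E=\sem{c}E\cdot\sem{d}E$. Moreover
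$\sem{\lambda c}E=\abs\,r$, where $r\,x=\sem{c}(x::E)$ for all $x$, and this
determines $r$ by (Ext).

Let $\uparrow^q_k c$ add $q$ to the free indices of $c$ that are at least $k$.
Let $c[d/k]$ substitute $\uparrow^k_0d$ for the free index $k$ and decrement the
larger free indices. If $E_1$ has length $k$ and $E_0$ has length $q$, then,
writing concatenation as juxtaposition,
\begin{equation}\label{eq:subst}
\sem{\uparrow^q_kc}(E_1E_0E_2)=\sem{c}(E_1E_2),\qquad
\sem{c[d/k]}(E_1E_2)=\sem{c}\bigl(E_1(\sem{d}E_2::E_2)\bigr).
\end{equation}
Each equation is proved by induction on $c$. The case of an abstraction extends
$E_1$ by an arbitrary term and applies (Ext). The case $c=\#k$ of the second
equation uses the first.

\begin{proposition}[Comparison]\label{prp:compare}
Let $E$ be a list of distinct names. The following are derivable.
\begin{enumerate}
\item If $\sem{c}E=\sem{d}E$, then $c=d$.
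\item Let $u=\nm\,j$ and $u'=\nm\,(\suc\,j)$, where $j$ exceeds the indices of
all names in $E$. If $r\,u=\sem{c}(u::E)$ and $r\,u'=\sem{d}(u'::E)$, then $c=d$
and $\abs\,r=\sem{\lambda c}E$.
\end{enumerate}
\end{proposition}
\begin{proof}
Imitation and projection give finite complete sets of strict unifiers that
establish
\[
\begin{array}{rcl}
r\,(\nm\,j)=m\cdot n&\supset&\exists r_1r_2\;\,r=\lambda x.(r_1\,x)\cdot(r_2\,x),\\
r\,(\nm\,j)=\abs\,r'&\supset&\exists H\;\,r=\lambda x.\abs\,(H\,x),\\
r\,(\nm\,j)=\nm\,k&\supset&r=\lambda x.x\;\vee\;\exists g\;\,r=\lambda x.\nm\,(g\,x).
\end{array}
\]
For $g:i\to nt$, imitation likewise shows that $g\,(\nm\,j)=\zz$ implies
$g=\lambda x.\zz$, and that $g\,(\nm\,j)=\suc\,k$ implies
$g=\lambda x.\suc\,(g'\,x)$ for some $g'$. By induction on $k$, it follows that
if $r$ maps some name to a name, then $r$ is the identity or is constant.

We prove a common generalization of the two claims. Let $u\ne u'$ be names, and
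let $D$ and $D'$ be lists of the same length, each consisting of distinct names.
Suppose that at each position they either share a name other than $u$ and $u'$,
or hold $u$ and $u'$, respectively. We claim that
\[
r\,u=\sem{c}D\quad\text{and}\quad r\,u'=\sem{d}D'\quad\text{imply}\quad c=d .
\]
The proof is by induction on $c$. Since the lists hold names, the outermost
constructor of a denotation determines that of its code.

Let $c=\#p$. If $r$ is the identity, then $D_p=u$, so $r\,u'=u'=D'_p$. If $r$ is
constant, then $r\,u'=D_p$ is a name and so must occur in $D'$. Hence
$D_p\ne u$, and again $r\,u'=D'_p$. As $D'$ has no repetitions, $d=\#p$.

If $c$ is an application, then $r=\lambda x.(r_1\,x)\cdot(r_2\,x)$. So $d$ is an
application, and the induction hypothesis applies to $r_1$ and $r_2$.

If $c=\lambda c'$, then $r=\lambda x.\abs\,(H\,x)$, and so $d=\lambda d'$. Choose
a name $v$ different from all those present, and apply the induction hypothesis
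to $\lambda x.H\,x\,v$ and the lists $v::D$ and $v::D'$.

For (1), take $D=D'=E$, a constant $r$, and two names outside $E$. For (2), the
claim gives $c=d$. Then $r$ agrees at $u$ and $u'$ with the $r'$ for which
$\sem{\lambda c}E=\abs\,r'$, and (Ext) gives $r=r'$.
\end{proof}

\begin{proposition}[Adequacy]\label{prp:adequacy}
Let $E$ be a list of distinct names, and let $L_E$ list the atoms $\term\,x$ for
the entries $x$ of $E$. The following are derivable.
\begin{enumerate}
\item $\seq_h\,L_E\,\langle\term\,m\rangle$ holds for some natural number $h$ if
and only if $m=\sem{c}E$ for some $c$.
\item $\redex\,(\sem{c}E)$ holds if and only if $c$ contains a redex.
\item $\step\,(\sem{c}E)\,n$ holds if and only if $n=\sem{d}E$ for some $d$ with
$c\to d$.
\item The same holds for $\steps$ and $\to^*$.
\end{enumerate}
\end{proposition}
\begin{proof}
We prove the backward directions of (1)--(3) for arbitrary lists $E$, by
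induction on $c$. We show that any subscript at least three times the size of
$c$ will do. Each case applies the corresponding clause of
Table~\ref{tab:spec}, or the first clause of Table~\ref{tab:seq} for a variable.
Under an abstraction we use the induction hypothesis for $x::E$, with $x$
arbitrary; the subscript does not depend on $x$. The contraction of a redex uses
\eqref{eq:subst}.

The forward directions are by complete induction on the subscript, for all lists
of distinct names. In (1), an atom from $L_E$ gives an index, and the clause for
application gives an application. If $m=\abs\,r$, instantiate the quantifier
with the names $u$ and $u'$ of Proposition~\ref{prp:compare}(2). The induction
hypothesis gives codes for $r\,u$ and $r\,u'$, and that proposition gives a code
for $m$.

In (2) and (3), the clause used determines the outer shape of $c$, because $E$
holds only names. Claim (2) then follows directly from the induction hypothesis,
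using one new name under an abstraction. In (3), the first clause gives
$c=(\lambda c_1)\,c_2$, and $n=\sem{c_1[c_2/0]}E$ by \eqref{eq:subst}. The two
clauses for application are immediate. In the last clause, $c=\lambda c'$ and
$n=\abs\,r'$. The induction hypothesis for $u::E$ and $u'::E$ gives reducts $d$
and $d'$ of $c'$ with $r'\,u=\sem{d}(u::E)$ and $r'\,u'=\sem{d'}(u'::E)$.
Proposition~\ref{prp:compare}(2) yields $n=\sem{\lambda d}E$, and
$c\to\lambda d$.

Claim (4) follows from (3), by induction on the subscript in one direction and
on the length of the reduction in the other. The latter uses the fact that the
subscript of $\seq$ may be increased, which is itself an induction on the
subscript.
\end{proof}

A \emph{reduction sentence} is a sentence built from the atoms $m=n$,
$\redex\,m$, $\step\,m\,n$, and $\steps\,m\,n$, with variables as arguments, by
the connectives and by quantifiers relativized to $\term$. Its \emph{de Bruijn
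form} $\varphi^\circ$ is the sentence of arithmetic in which the quantifiers
range over codes of scope $0$ and the atoms have their usual meaning on codes.

\begin{theorem}[Transfer]\label{thm:transfer}
Take the explicit sequent encoding, with $\nm$ and the auxiliary definitions of
this part. For every reduction sentence $\varphi$, the equivalence of $\varphi$
and $\varphi^\circ$ has a finite derivation whose only non-strict inference is
one instance of $\defL$ on $F\,a=G\,b$. In particular, $\varphi$ has such a
derivation whenever $\mathrm{HA}$ proves $\varphi^\circ$. The sentences
$\mathrm{CR}$, $\mathrm{WCR}$, and $\mathrm{RED}$ have such derivations.
\end{theorem}
\begin{proof}
Derive (Am) once and introduce it by a cut. By Propositions~\ref{prp:total},
\ref{prp:compare}(1), and~\ref{prp:adequacy}, the map $c\mapsto\sem{c}\nil$ is
derivably a bijection from the closed codes to the terms satisfying $\term$. It
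preserves and reflects each atomic relation. The equivalence follows by
induction on the subformulas of $\varphi$.

By Proposition~\ref{prp:adequacy}, reducts of a term satisfying $\term$ again
satisfy it. So CR, WCR, and RED are equivalent to their fully relativized
versions. The de Bruijn forms of these are theorems of HA: for confluence, the
proof by parallel reduction and complete developments \cite{Tak95} uses only
primitive recursive operations and induction on finite derivations.
\end{proof}

\begin{corollary}\label{cor:total}
The statement of Proposition~\ref{prp:total}, that every de Bruijn term denotes
a unique term in higher-order abstract syntax, has no strict derivation, even
from safe assumptions. The same is true of \textup{(Am)}.
\end{corollary}
\begin{proof}
We have strictly derived CR from each of them. Apply Theorem~\ref{thm:main}.
\end{proof}

\section{Related work}\label{sec:related2}

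The unifier used for (Am) is known. It arises from the identification rule of
Jensen and Pietrzykowski \cite{JP76}, and is computed in Example~3.2 of
Vukmirovi\'c, Bentkamp, and Nummelin \cite{VBN21}. Huet's procedure leaves such
flex-flex equations unsolved, which is harmless when one asks only whether a
unifier exists \cite{Hue75}. Case analysis needs all the unifiers, and here
solving the equation asserts that a new term exists.

The Theory of Contexts of Honsell, Miculan, and Scagnetto takes extensionality
and the abstraction of a name from a term as axioms \cite{HMS01}. Our (Ext) and
(Am) play comparable roles, but are consequences of $\defL$.
Proposition~\ref{prp:joint} has a close counterpart in Hybrid, where Martin and
Felty prove that a function of two arguments is syntactic exactly when its
one-argument slices are \cite{MF11}. They deduce this from an underlying de
Bruijn representation. We obtain it from unification, and use it to construct
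the correspondence with de Bruijn terms. Gacek proves, using $\nabla$, that the
translation between the two representations is deterministic in both directions
\cite[Section~7.4]{Gac09}. Corollary~\ref{cor:total} concerns the existence of
the translation.

\section{Conclusion}

With strict unification, and in particular with pattern unification, the
framework of McDowell and Miller derives the Church--Rosser theorem for de
Bruijn terms but not for higher-order abstract syntax. The obstruction is that a
finite strict derivation builds terms only from combinators of bounded type.
With a supply of names, one flex-flex equation removes it and makes the two
representations derivably equivalent for first-order statements about
$\beta$-reduction.

The transfer theorem has been proved here only for that language and for the
explicit sequent encoding. Extending it to general specifications requires some
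control over clause variables that are not determined by the head. It would also
be interesting to know whether the constructor for names can be omitted, and
whether the pattern fragment together with (Am) is a practical basis for a
prover.

\end{document}
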